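# Estimating Poincaré constants and Langevin spectra with polynomially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to estimate the Poincaré constant of an unknown distribution in high dimension. The distribution ranges over a nonparametric class that contains all well-conditioned log-concave densities, as well as densities with exponentially many modes. In dimension $d$, relative error $\varepsilon$ can be attained with $d^{O(1/\sqrt\varepsilon)}$ samples and time, and every estimator needs $d^{\Omega(1/\sqrt\varepsilon)}$ samples. The upper bound covers the entire low spectrum of the Langevin generator. Earlier rates either deteriorate exponentially with $d$ or assume that the eigenfunctions are well approximated in a given function space. We prove such an approximation property for polynomials, with constants independent of $d$. The same argument shows that learning the score to squared error $\varepsilon$ in every direction takes $d^{\Theta(1/\varepsilon)}$ samples.

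## 1 INTRODUCTION

We study the estimation of the Poincaré constant of a distribution on $\mathbb R^d$ from independent samples, when $d$ is large. This constant is the relaxation time of the Langevin diffusion. The functions that attain it are the slow coordinates sought in molecular dynamics, and the low eigenfunctions of the same generator underlie diffusion maps (Coifman and Lafon, 2006). In these applications the sample size is far from exponential in $d$.

Pillaud-Vivien et al. (2020) proposed to maximize an empirical Rayleigh quotient over a reproducing kernel Hilbert space. They proved consistency and showed that the statistical error does not suffer from the dimension. Their rates for the bias, however, need a Gaussian target or further structural conditions. A second line of work gives minimax rates under smoothness assumptions in fixed dimension (García Trillos et al., 2025; Chaubet and Divol, 2025). For twice differentiable densities, these rates do not become small until the sample size is exponential in $d$. It has thus remained open whether polynomially many samples suffice, even when the potential has its Hessian between $I$ and $2I$.

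We show that they do, and find the order of the exponent. Theorem 1 establishes that polynomials approximate the eigenfunctions at a rate independent of the dimension. Theorem 2 deduces that the empirical Rayleigh quotient over polynomials attains relative error $\varepsilon$ with $d^{O(1/\sqrt\varepsilon)}$ samples. Theorem 3 gives a matching lower bound for all estimators, regardless of their running time. Both bounds have counterparts for score estimation. Sections 3 and 4 state these results, and the appendices contain full proofs.

## 2 SPECTRAL ESTIMATION FOR GIBBS MEASURES

We observe $X_1,\dots,X_n$ drawn i.i.d. from $\mu(dx)=e^{-V(x)}dx$, and have no other access to $V$. Norms and inner products of functions are taken in $L^2(\mu)$. The Poincaré constant is

$$
C_\mu=\sup_f \frac{\operatorname{Var}_\mu(f)}{\|\nabla f\|^2},
$$

where $f$ ranges over nonconstant elements of the Sobolev space $H^1=H^1(\mu)$. The Langevin generator, with its sign chosen to make it positive, is $L=-\Delta+\nabla V\cdot\nabla$. For the measures below it has discrete spectrum $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and $C_\mu=1/\lambda_1$.

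### 2.1 A class of Gibbs measures

Smoothness alone does not make $C_\mu$ estimable, since a distant well of negligible mass can change it without being seen in the sample. We therefore also control the behavior of $\mu$ under Gaussian noise. Let $Y_s=X+\sqrt s\,Z$, where $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ are independent.

For $a\ge0$ and $\beta\ge1$, the class $\mathcal G_d(a,\beta)$ consists of the measures satisfying the following conditions.

**(A)** $V$ is smooth, and $-\beta I\preceq\nabla^2V\preceq\beta I$.

**(B)** For all $s>0$ and $y\in\mathbb R^d$, with $\tau=s/(1+s)$,
$$\operatorname{Cov}(X\mid Y_s=y)\preceq(\tau+a\tau^2)I .$$

Condition (B) is a multiscale curvature condition of the type used by Bauerschmidt and Bodineau (2021), Chen and Eldan (2022), and Mikulincer and Shenfeld (2023). Appendix A.4 verifies it in the following cases.

- If $\nabla^2V\succeq I$, it holds with $a=0$.
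- For any mixture of unit Gaussians with centers in a ball of radius $R$, it holds with $a=R^2$.
- If $V=U+W$, where $\nabla^2U\succeq I$, $W$ is $\ell$-Lipschitz and $\nabla^2W\succeq-\kappa I$, it holds with $a=(\ell+\sqrt{2\kappa})^2$.

Both conditions are preserved by products and rotations. The class therefore includes densities with $2^d$ modes, with $a$ and $\beta$ independent of $d$.

### 2.2 Prior methods

**Graph Laplacians and minimax rates.** For $C^2$ densities on a compact $d$-dimensional manifold, García Trillos et al. (2025) show that the minimax rate for eigenpairs in $H^1$ is $n^{-2/(d+4)}$, and that graph Laplacians nearly attain it. For eigenvalues alone, Chaubet and Divol (2025) obtain the rate $n^{-4r/(4r+d)}+n^{-1/2}$ at smoothness $r$. These results treat $d$ as fixed and give no information when $n$ is polynomial in $d$.

**Kernel and Galerkin methods.** Pillaud-Vivien et al. (2020), Pillaud-Vivien and Bach (2023), and Cabannes and Bach (2024) restrict the eigenproblem to a space of smooth trial functions. Our estimator belongs to this family. What we add is a dimension-free bound on its bias, derived from conditions on $\mu$, and a lower bound for the problem.

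**Polynomial approximation in high dimension.** For Gaussian measures, dimension-free approximation follows from the Hermite expansion. Milman (2018) compares the eigenvalues of a strongly log-concave measure with those of the Gaussian. This gives a good approximating space of small dimension, but one that depends on the unknown measure. Bizeul and Klartag (2025) find the minimax rate $\log d/\log n$ for Lipschitz regression under a log-concave measure, provided that polynomials approximate at the Gaussian rate. Theorem 1(i) establishes that approximation rate for strongly log-concave measures.

## 3 POLYNOMIAL GALERKIN ESTIMATORS

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and let $K=\binom{d+k}{k}$ be its dimension. Write $\hat{\mathbb E}$ for the sample average and $\widehat{\operatorname{Var}}(f)=\min_c\hat{\mathbb E}(f-c)^2$. Define

$$
\hat\lambda_j=\min_{\substack{U\subset\mathcal P_k/\mathbb R\\ \dim U=j}}\ \max_{f\in U\setminus\{0\}}\frac{\hat{\mathbb E}|\nabla f|^2}{\widehat{\operatorname{Var}}(f)},
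\qquad \hat C=1/\hat\lambda_1. \tag{1}
$$

This is a generalized eigenproblem of size $K-1$, and we denote its eigenvectors by $\hat u_j$. We estimate the score $-\nabla V$ by score matching (Hyvärinen, 2005) over the same space:

$$
\hat S=\operatorname*{argmin}_{S\in(\mathcal P_k)^d}\ \hat{\mathbb E}\left[|S|^2+2\operatorname{div}S\right]. \tag{2}
$$

Both estimators take time polynomial in $n$ and $K$. If an empirical Gram matrix is singular, they may be defined arbitrarily.

Their bias is controlled by the next result, in which $\Pi_k$ is the orthogonal projection of $L^2(\mu)$ onto $\mathcal P_k$.

**Theorem 1.** *Let $\mu\in\mathcal G_d(a,\beta)$.*

*(i) For every $k\ge0$ and $f\in H^1$,*
$$
\|f-\Pi_kf\|^2\le\frac{e^a}{k+1}\,\|\nabla f\|^2 .
$$

*(ii) For every $k\ge1$ and every $u$ in the domain of $L$ with $Lu\in H^1$,*
$$
\|\nabla(u-\Pi_ku)\|\le\frac{200\,e^{2a}\sqrt\beta}{k}\Big(\|\nabla Lu\|+\beta\|\nabla u\|\Big).
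$$

The proof is in Appendix B. When $a=0$, the constant in (i) is optimal: equality holds for the standard Gaussian and a Hermite polynomial of degree $k+1$. Part (i) also shows that $C_\mu\le e^a$ and that $H^1$ embeds compactly in $L^2(\mu)$. The latter justifies our assertion that the spectrum is discrete.

## 4 THEORY

We measure the error of a score estimate in the worst direction,

$$
\mathcal E_\mu(S)=\sup_{|v|=1}\|v\cdot(S+\nabla V)\|^2 .
$$

This also bounds the average squared error per coordinate. Put $B_k=\big(5e^a\beta(d+k)\big)^k$.

**Theorem 2.** *Let $\mu\in\mathcal G_d(a,\beta)$ and $\varepsilon,\delta\in(0,1)$.*

*(i) Let $\Lambda\ge\beta$, and suppose that*
$$
k\ge\frac{800\,e^{2a}\sqrt\beta\,\Lambda}{\sqrt\varepsilon},\qquad n\ge\frac{512\,B_k^2}{\delta\varepsilon^2}.
$$
*With probability at least $1-\delta$, for all $j\ge1$ with $\lambda_j\le\Lambda$,*
$$
(1+\varepsilon)^{-1}\le\hat\lambda_j/\lambda_j\le1+\varepsilon ,
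$$
*and every $f\in\operatorname{span}(\hat u_1,\dots,\hat u_j)$ satisfies $\|\nabla f\|^2\le(1+\varepsilon)\lambda_j\operatorname{Var}_\mu(f)$. The case $j=1$ is always included, so $|\hat C/C_\mu-1|\le\varepsilon$.*

*(ii) If $k\ge2e^a\beta^2/\varepsilon$ and $n\ge32\beta(d+k)B_k^2/(\delta\varepsilon)$, then $\mathcal E_\mu(\hat S)\le\varepsilon$ with probability at least $1-\delta$.*

The dependence of the degree on $\varepsilon$ reflects the difficulty of the problem itself.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, let $1\le k\le d^{1/4}$ be an integer, and let $n\le d^{k/5}$. For every estimator $\tilde C$, there is a $\mu\in\mathcal G_d(0,2)$ with $I\preceq\nabla^2V\preceq2I$ such that*
$$
\Pr\left(|\tilde C/C_\mu-1|>10^{-6}k^{-2}\right)\ge0.4 .
$$
*For every estimator $\tilde S$, there is likewise such a $\mu$ with $\Pr\big(\mathcal E_\mu(\tilde S)>10^{-6}k^{-1}\big)\ge0.4$.*

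Fix $a\ge0$ and $\beta\ge2$, let $d$ be large, and require success probability $2/3$. Taking $k=\lfloor10^{-3}/\sqrt\varepsilon\rfloor$ in Theorem 3 shows that the sample complexity of estimating $C_\mu$ over $\mathcal G_d(a,\beta)$ is

$$
d^{\,\Theta(1/\sqrt\varepsilon)}\qquad\text{for } d^{-1/2}\le\varepsilon\le10^{-6}.
$$

Choosing $k$ proportional to $\log n/\log d$ in both theorems expresses this as a rate. The minimax relative error has order $(\log d/\log n)^2$ for $d^{c}\le n\le\exp(d^{1/4})$, where $c$ depends only on $a$ and $\beta$.

For the score, the sample complexity is $d^{\Theta(1/\varepsilon)}$ when $d^{-1/4}\le\varepsilon\le10^{-6}$. By comparison, the rate $n^{-2/(d+4)}$ of Wibisono et al. (2024), which concerns the total squared error over all sub-Gaussian densities with Lipschitz score, is informative only at exponential sample sizes.

**Proof outline.** We split the error of (1) into an approximation error, caused by the restriction to $\mathcal P_k$, and an estimation error. The second is handled by a fourth-moment bound for polynomials. Most of the work concerns the first.

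Take $g$ orthogonal to $\mathcal P_k$, and follow $\mathbb E[g(X)\mid Y_s]$ as the noise grows. Since the first $k$ moments of $g$ vanish, the squared norm of this function is $O(s^{-k-1})$, with a constant that depends badly on $d$. On the other hand, a suitably rescaled Rayleigh quotient of the function is nonincreasing in $s$. The exponent of decay at infinity therefore bounds the rate of decay at every noise level, and the bad constant drops out. Integrating over $s$ gives Theorem 1(i). Part (ii) also uses the fact that denoising nearly commutes with differentiation at small noise.

For the lower bound, we couple one coordinate of a Gaussian to a random function of the others, built from a polynomial of degree $k$. The coupling raises the Poincaré constant by order $k^{-2}$. The polynomial has so many random coefficients that $d^{k/5}$ samples cannot detect it.

**Remarks.** The monotonicity of the Rayleigh quotient under Gaussian convolution is due to Klartag and Putterman (2023), for log-concave measures. We retain the curvature term in their calculation and combine it with vanishing moments. Reading an order of vanishing from a monotone quotient is the frequency-function method of unique continuation (Poon, 1996). In the lower bound, the idea of truncating and smoothing a random multilinear polynomial follows the entropy estimates of Bizeul and Klartag (2025).

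The constant in Theorem 1(i) does not involve $\beta$. With $a=0$, the inequality in fact holds for $f\in C_c^\infty$ under any density for which $V-|x|^2/2$ is convex. To see this, apply it to the law of $Y_s/\sqrt{1+s}$ and let $s\to0$. The projection depends continuously on finitely many integrals, all of which converge.

Our exponents match only up to factors depending on $a$ and $\beta$. In particular, the degree in Theorem 2 is exponential in $a$, so the guarantee is weak for strongly metastable systems. We do not know the optimal dependence on these parameters.

## 5 CONCLUSION

At any fixed accuracy, the Poincaré constant and the low Langevin spectrum of a measure in $\mathcal G_d(a,\beta)$ can be learned with time and samples polynomial in the dimension. The exponent grows as $\varepsilon^{-1/2}$, and no estimator does better. The reason is that polynomials approximate as well under these measures as under the Gaussian, up to a factor independent of the dimension.

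---

# Appendices

Appendix A sets up the denoising operators and lists the standard facts we use. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A Preliminaries

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The space $H^1$ is the completion of $C_c^\infty$ under $(\|f\|^2+\|\nabla f\|^2)^{1/2}$. Let $\mathcal T$ be the space of smooth functions whose derivatives of all orders grow at most polynomially.

The law of $Y_s$ is $\mu_s=e^{-V_s}dy$, with generator $L_s=-\Delta+\nabla V_s\cdot\nabla$. Its inner product and norm are $\langle\cdot,\cdot\rangle_s$ and $\|\cdot\|_s$. Differentiating the convolution twice gives

$$
\nabla^2V_s(y)=s^{-1}I-s^{-2}\operatorname{Cov}(X\mid Y_s=y).
$$

Thus (B) is equivalent to

$$
\nabla^2V_s\succeq\alpha(s)I,\qquad\alpha(s)=\frac1{1+s}-\frac a{(1+s)^2}. \tag{3}
$$

We will use the weight

$$
w(s)=\exp\int_0^s\alpha(t)\,dt,\qquad e^{-a}(1+s)\le w(s)\le1+s .
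$$

By (3), $V_s$ is strongly convex for large $s$. Jensen's inequality then gives $\mathbb Ee^{c|X|^2}\le\mathbb Ee^{c|Y_s|^2}<\infty$ for some $c>0$. In particular, $\mathcal T\subset H^1$. Moreover, $\mathcal T\cap\mathcal P_k^\perp$ is dense in $\mathcal P_k^\perp$, since it contains $(I-\Pi_k)C_c^\infty$.

### A.2 Operator definitions

Define the contraction $Q_s:L^2(\mu)\to L^2(\mu_s)$ by

$$
Q_sf(y)=\mathbb E[f(X)\mid Y_s=y],\qquad Q_0=I .
$$

For $f\in\mathcal T$, put

$$
N_f(s)=\|Q_sf\|_s^2,\qquad D_f(s)=\|\nabla Q_sf\|_s^2,\qquad r_sf=Q_s\nabla f-\nabla Q_sf .
$$

Bayes' formula and Jensen's inequality give

$$
\mathbb E\big[e^{|X-y|^2/2s}\,\big|\,Y_s=y\big]=\big(\mathbb Ee^{-|X-y|^2/2s}\big)^{-1}\le e^{\mathbb E|X-y|^2/2s}.
$$

Hence all posterior moments grow at most polynomially in $y$, locally uniformly in $s>0$. The same follows for $Q_sf$, for $\nabla V_s$, and for all their derivatives in $(s,y)$. Since $\mu_s$ has all moments, this justifies the integrations by parts and differentiations under the integral below.

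### A.3 Standard facts

The following can be found in Bakry et al. (2014, Chapters 3–5).

**(F1)** For smooth $V$, the space $C_c^\infty$ is a core for the self-adjoint operator $L$.

**(F2)** A measure whose potential has Hessian at least $\rho I$, with $\rho>0$, has Poincaré constant at most $1/\rho$.

**(F3)** For $f\in\mathcal T$,
$$\|Lf\|^2=\|\nabla^2f\|^2+\langle\nabla f,\nabla^2V\,\nabla f\rangle,$$
and likewise for $L_s$ under $\mu_s$.

**(F4)** If $F$ is $\ell$-Lipschitz and has mean zero under a standard Gaussian, then $\mathbb Ee^{\theta F}\le e^{\theta^2\ell^2/2}$.

### A.4 The examples of Section 2.1

If $\nabla^2V\succeq I$, the posterior potential has Hessian at least $(1+1/s)I=\tau^{-1}I$. Then (F2) gives (B) with $a=0$.

For a Gaussian mixture, $\nabla^2V_s=(1+s)^{-1}I-(1+s)^{-2}\Sigma$, where $\Sigma\preceq R^2I$ is the posterior covariance of the center. This is (3) with $a=R^2$.

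Finally, let $V=U+W$. If $\kappa\tau\le1/2$, then (F2) bounds the posterior covariance by $\tau/(1-\kappa\tau)\le\tau+2\kappa\tau^2$. Otherwise, we use the bound of Brigati and Pedrotti (2024): adding an $\ell$-Lipschitz function to a $\rho$-strongly convex potential gives covariance at most $(\rho^{-1/2}+\ell/\rho)^2I$. With $\rho=1/\tau$ and $\kappa\tau>1/2$, this is at most $\tau+(\ell^2+2\ell\sqrt{2\kappa})\tau^2$.

## B Polynomial approximation (Theorem 1)

Throughout this appendix, $m=e^{-a}(k+1)$.

### B.1 Evolution under Gaussian noise

**Lemma 1.** *For $f\in\mathcal T$ and $0<s\le1/(2\beta)$,*
$$
0\le\|f\|^2-N_f(s)\le2s\|\nabla f\|^2,\qquad\|r_sf\|_s\le2\beta s\|\nabla f\| .
$$

*Proof.* The posterior potential has Hessian at least $(1/s-\beta)I\succeq(2s)^{-1}I$. By (F2),
$$\operatorname{Var}(f(X)\mid Y_s)\le2s\,Q_s|\nabla f|^2 .$$
Taking expectations proves the first claim.

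Write $Q_sf$ as the ratio of the Gaussian convolutions of $fe^{-V}$ and $e^{-V}$. Differentiating these two functions inside the convolutions gives
$$r_sf=\operatorname{Cov}(f(X),\nabla V(X)\mid Y_s).$$
For a unit vector $v$, (A) and (F2) give $\operatorname{Var}(v\cdot\nabla V(X)\mid Y_s)\le2s\beta^2$. By Cauchy–Schwarz, $|r_sf|^2\le4\beta^2s^2Q_s|\nabla f|^2$, and we take expectations again. ∎

**Lemma 2.** *For $f,g\in\mathcal T$ and $s>0$,*
$$
\frac d{ds}\langle Q_sf,Q_sg\rangle_s=-\langle\nabla Q_sf,\nabla Q_sg\rangle_s, \tag{4}
$$
$$
(wD_f)'(s)\le-w(s)\|L_sQ_sf\|_s^2, \tag{5}
$$
$$
w(s)D_f(s)+\int_0^sw(t)\|L_tQ_tf\|_t^2\,dt\le\|\nabla f\|^2. \tag{6}
$$

*Proof.* We follow the calculation of Klartag and Putterman (2023). Let $u=Q_sf$, $v=Q_sg$, and $\mathcal A=\frac12\Delta-\nabla V_s\cdot\nabla$. Both $e^{-V_s}$ and $ue^{-V_s}$ solve $\partial_s=\frac12\Delta$, so $\partial_su=\mathcal Au$. For a time-dependent function $F$, integration by parts gives

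$$
\frac d{ds}\int F\,d\mu_s=\int\big(\partial_sF+\tfrac12\Delta F\big)d\mu_s=\int(\partial_s-\mathcal A)F\,d\mu_s .
$$

Direct differentiation yields

$$
(\partial_s-\mathcal A)(uv)=-\nabla u\cdot\nabla v,\qquad
(\partial_s-\mathcal A)|\nabla u|^2=-|\nabla^2u|^2-2\nabla u\cdot\nabla^2V_s\nabla u .
$$

The first identity proves (4). The second, together with (F3) and (3), gives

$$
D_f'=-\|L_su\|_s^2-\langle\nabla u,\nabla^2V_s\nabla u\rangle_s\le-\|L_su\|_s^2-\alpha D_f .
$$

This is (5), because $w'=\alpha w$. Lemma 1 implies $\limsup_{s\to0}D_f(s)\le\|\nabla f\|^2$, so integrating (5) proves (6). ∎

### B.2 Vanishing moments force decay at every scale

**Lemma 3.** *If $g\in\mathcal T\cap\mathcal P_k^\perp$, then for all $s>0$,*
$$
w(s)D_g(s)\ge mN_g(s),\qquad N_g(s)\le(1+s)^{-m}\|g\|^2 .
$$

*Proof.* Assume $g\ne0$ and drop the subscript $g$. Gaussian convolution is injective, so $N>0$.

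We first bound $N$ at infinity. By translation, assume $\mathbb EX=0$. Let $\ell_x(y)=\exp(x\cdot y/s-|x|^2/2s)$, and let $\gamma_s=\mathcal N(0,sI)$. Jensen's inequality gives $\mathbb E\ell_X(y)\ge e^{-\mathbb E|X|^2/2s}$. Also, $\int\ell_x\ell_{x'}\,d\gamma_s=e^{x\cdot x'/s}$. With $X'$ an independent copy of $X$, we obtain

$$
N(s)=\int\frac{\big(\mathbb E[g(X)\ell_X(y)]\big)^2}{\mathbb E\ell_X(y)}\,\gamma_s(dy)
\le e^{\mathbb E|X|^2/2s}\ \mathbb E\big[g(X)g(X')e^{X\cdot X'/s}\big].
$$

The Taylor terms of the last exponential up to order $k$ contribute zero, because $g\perp\mathcal P_k$. The remainder is at most $|X\cdot X'/s|^{k+1}e^{|X\cdot X'|/s}$. Since $X$ has Gaussian tails,

$$
N(s)=O(s^{-k-1})\quad\text{as }s\to\infty . \tag{7}
$$

The implied constant may depend on $d$, $\mu$, $k$ and $g$.

Now let $F=wD/N$. By (4), $N'=-D$. By Cauchy–Schwarz,
$$D^2=\langle Q_sg,L_sQ_sg\rangle_s^2\le N\|L_sQ_sg\|_s^2 .$$
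Thus (5) gives

$$
F'\le\frac w{N^2}\big(D^2-N\|L_sQ_sg\|_s^2\big)\le0 .
$$

Suppose that $F(t)<m$ for some $t>0$. Then for $s\ge t$,

$$
-(\log N)'(s)=\frac{F(s)}{w(s)}\le\frac{e^aF(t)}{1+s}.
$$

Hence $N(s)\ge c(1+s)^{-e^aF(t)}$ for some $c>0$. As $e^aF(t)<k+1$, this contradicts (7). So $F\ge m$ everywhere, which is the first claim.

It follows that $(\log N)'\le-m/(1+s)$. Integrating from zero proves the second claim. ∎

**Lemma 4.** *For $g\in\mathcal T\cap\mathcal P_k^\perp$, $f\in H^1$ and $s\ge0$,*
$$
|\langle Q_sg,Q_sf\rangle_s|\le m^{-1/2}(1+s)^{-m/2}\|g\|\,\|\nabla f\| .
$$

*Proof.* By density, take $f\in\mathcal T$. The inner product tends to zero as $s\to\infty$ by Lemma 3. It is continuous at $s=0$ by Lemma 1 and polarization. Hence (4) gives

$$
\langle Q_sg,Q_sf\rangle_s=\int_s^\infty\langle Q_tg,L_tQ_tf\rangle_t\,dt .
$$

By Cauchy–Schwarz, the square of this quantity is at most

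$$
\int_s^\infty\frac{N_g(t)}{w(t)}\,dt\ \int_s^\infty w(t)\|L_tQ_tf\|_t^2\,dt .
$$

Lemma 3 gives $N_g/w\le-N_g'/m$, so the first integral is at most $N_g(s)/m\le m^{-1}(1+s)^{-m}\|g\|^2$. The second is at most $\|\nabla f\|^2$ by (6). ∎

*Proof of Theorem 1(i).* Set $s=0$ in Lemma 4, and take the supremum over $g$ of unit norm. ∎

### B.3 Approximation of gradients

**Lemma 5.** *Every polynomial $P$ of degree at most $k$, scalar or vector-valued, satisfies $\|\nabla P\|^2\le\beta k\|P\|^2$. In particular, $\lambda_1\le\beta$.*

*Proof.* It suffices to treat scalar $P$. We use induction on $k$, the case $k=0$ being trivial. Applying the induction hypothesis to each $\partial_iP$ and using (F3), we get

$$
\|LP\|^2\le\beta(k-1)\|\nabla P\|^2+\beta\|\nabla P\|^2=\beta k\|\nabla P\|^2 .
$$

Hence $\|\nabla P\|^4=\langle P,LP\rangle^2\le\beta k\|P\|^2\|\nabla P\|^2$. For the last claim, take $P$ affine with mean zero. ∎

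**Lemma 6.** *If $u$ is in the domain of $L$ and $Lu\in H^1$, then*
$$
\|u-\Pi_ku\|\le64e^{2a}(k+1)^{-3/2}\big(\|\nabla Lu\|+\beta\|\nabla u\|\big).
$$

*Proof.* If $m<12$, then $m^{-1/2}\le12m^{-3/2}$, and the claim follows from Theorem 1(i). So assume $m\ge12$, and fix $g\in\mathcal T\cap\mathcal P_k^\perp$ with $\|g\|=1$.

Suppose first that $u\in C_c^\infty$. For $h\in\mathcal T$, integrating by parts in $X$ with $Z$ fixed gives
$$\mathbb E[\nabla h(Y_s)\cdot\nabla u(X)]=\mathbb E[h(Y_s)Lu(X)].$$
Take $h=Q_sg$, and substitute $\nabla Q_su=Q_s\nabla u-r_su$ in (4). Integrating over $s$, we obtain

$$
\langle g,u\rangle=\int_0^\infty\langle Q_sg,Q_sLu\rangle_s\,ds-\int_0^\infty\langle\nabla Q_sg,r_su\rangle_s\,ds . \tag{8}
$$

For every $s>0$, we have $\|r_su\|_s\le4e^{a/2}\beta s\|\nabla u\|$. When $s\le1/(2\beta)$, this follows from Lemma 1. For larger $s$, it follows from (6), which gives $\|r_su\|_s\le(1+e^{a/2})\|\nabla u\|$.

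Next, $D_g=-N_g'$, so integration by parts and Lemma 3 give

$$
\int_0^\infty D_g(s)(1+s)^{m/2}ds=1+\frac m2\int_0^\infty N_g(s)(1+s)^{m/2-1}ds\le2 .
$$

Since $m\ge12$, we also have

$$
\int_0^\infty\frac{s^2\,ds}{(1+s)^{m/2}}=\frac2{(\frac m2-1)(\frac m2-2)(\frac m2-3)}\le\frac{128}{m^3}.
$$

By Cauchy–Schwarz, $\int_0^\infty s\sqrt{D_g(s)}\,ds\le16m^{-3/2}$. Thus (8) implies

$$
\Big|\langle g,u\rangle-\int_0^\infty\langle Q_sg,Q_sLu\rangle_s\,ds\Big|\le64e^{a/2}\beta m^{-3/2}\|\nabla u\| . \tag{9}
$$

Both sides of (9) are continuous in the graph norm of $L$, because $\int_0^\infty\|Q_sg\|_s\,ds<\infty$. By (F1), it therefore holds on the whole domain of $L$.

If $Lu\in H^1$, Lemma 4 bounds the integral in (9) by

$$
\frac{2m^{-1/2}}{m-2}\|\nabla Lu\|\le3m^{-3/2}\|\nabla Lu\| .
$$

Take the supremum over $g$ and substitute $m=e^{-a}(k+1)$. ∎

*Proof of Theorem 1(ii).* Let $A=64e^{2a}(\|\nabla Lu\|+\beta\|\nabla u\|)$ and $P_i=(\Pi_{2^{i+1}k}-\Pi_{2^ik})u$. By Lemma 6, $\|P_i\|\le A(2^ik)^{-3/2}$, and $\sum_{i\ge0}P_i=u-\Pi_ku$ in $L^2(\mu)$. Lemma 5 gives

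$$
\sum_{i\ge0}\|\nabla P_i\|\le\sum_{i\ge0}\frac{\sqrt{2\beta}\,A}{2^ik}=\frac{2\sqrt{2\beta}\,A}k .
$$

So the series converges in $H^1$, and the claim follows from $128\sqrt2\le200$. ∎

## C Convergence of the estimators (Theorem 2)

### C.1 Approximation error

Let $\lambda_j^{(k)}$ be the population version of (1). The next lemma is a standard bound for Ritz values (see Knyazev and Osborn, 2006); we include its short proof.

**Lemma 7.** *If $k$ is as in Theorem 2(i) and $\lambda_j\le\Lambda$, then $j\le K-1$ and*
$$\lambda_j\le\lambda_j^{(k)}\le\lambda_j/(1-\varepsilon/4).$$

*Proof.* Work in the space of mean-zero elements of $H^1$, with inner product $\langle\nabla f,\nabla g\rangle$. There $T=L^{-1}$ is positive and compact, with quadratic form $\|f\|^2$. Let $R$ be the orthogonal projection onto the mean-zero elements of $\mathcal P_k$, and $E$ that onto the first $j$ eigenfunctions. The nonzero eigenvalues of $RTR$ are the numbers $1/\lambda_i^{(k)}$.

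For $u$ in the range of $E$, we have $\|\nabla Lu\|\le\Lambda\|\nabla u\|$. Theorem 1(ii) and the choice of $k$ give

$$
\|\nabla(u-Ru)\|^2\le\|\nabla(u-\Pi_ku)\|^2\le\frac\varepsilon4\|\nabla u\|^2 .
$$

Thus $ERE\succeq(1-\varepsilon/4)E$. The operator $RER$ has the same nonzero eigenvalues as $ERE$, and $RTR\succeq\lambda_j^{-1}RER$. Hence $RTR$ has at least $j$ eigenvalues of size at least $(1-\varepsilon/4)/\lambda_j$. The remaining inequality is the min–max principle. ∎

### C.2 Probabilistic inequalities

Put $b_k=(5e^a\beta)^kk!$. Since $K\le(d+k)^k/k!$, we have $Kb_k\le B_k$.

**Lemma 8.** *Every vector-valued polynomial $P$ of degree at most $k$ satisfies $\|P\|_{L^4}^2\le b_k\|P\|^2$.*

*Proof.* Apply $C_\mu\le e^a$ to $|P|^2$, and then Cauchy–Schwarz:

$$
\|P\|_{L^4}^4\le\|P\|^4+4e^a\|P\|_{L^4}^2\|\nabla P\|_{L^4}^2 .
$$

Dividing by $\|P\|_{L^4}^2$ gives $\|P\|_{L^4}^2\le\|P\|^2+4e^a\|\nabla P\|_{L^4}^2$. The claim is trivial for $k=0$. For $k\ge1$, induction and Lemma 5 bound the right-hand side by $(1+4e^a\beta kb_{k-1})\|P\|^2\le b_k\|P\|^2$. ∎

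**Lemma 9.** *For $\eta\in(0,1)$, each of the following statements fails with probability at most $B_k^2/(n\eta^2)$:*
$$
\big|\hat{\mathbb E}P^2-\|P\|^2\big|\le\eta\|P\|^2\quad\text{for all }P\in\mathcal P_k, \tag{10}
$$
$$
\big|\hat{\mathbb E}|\nabla P|^2-\|\nabla P\|^2\big|\le\eta\|\nabla P\|^2\quad\text{for all }P\in\mathcal P_k. \tag{11}
$$

*Proof.* Let $(\phi_l)$ be an orthonormal basis of $\mathcal P_k$ for (10), or of the space of vector fields $\nabla\mathcal P_k$ for (11). Let $\hat\Gamma_{ll'}=\hat{\mathbb E}[\phi_l\cdot\phi_{l'}]$. Lemma 8 gives

$$
\mathbb E|\hat\Gamma-I|^2\le\frac1n\sum_{l,l'}\|\phi_l\|_{L^4}^2\|\phi_{l'}\|_{L^4}^2\le\frac{B_k^2}n .
$$

The Frobenius norm bounds the operator norm, so Markov's inequality finishes the proof. ∎

### C.3 Final bound

*Proof of Theorem 2(i).* With probability at least $1-\delta$, both (10) and (11) hold with $\eta=\varepsilon/16$. Minimizing over additive constants shows that (10) also holds for variances. The empirical and population Rayleigh quotients on $\mathcal P_k$ therefore agree up to a factor

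$$
\theta=\frac{1+\eta}{1-\eta}\le\frac1{1-\varepsilon/8}.
$$

By the min–max principle and Lemma 7,
$$\theta^{-1}\le\hat\lambda_j/\lambda_j\le\theta/(1-\varepsilon/4).$$
On $\operatorname{span}(\hat u_1,\dots,\hat u_j)$, the population quotient is at most $\theta\hat\lambda_j$. Both claims now follow from

$$
\frac{\theta^2}{1-\varepsilon/4}\le\frac1{1-\varepsilon/2}\le1+\varepsilon .
$$

Finally, $\lambda_1\le\beta\le\Lambda$ by Lemma 5. ∎

*Proof of Theorem 2(ii).* Let $\bar S=-\Pi_k\nabla V$. Apply Theorem 1(i) to the $\beta$-Lipschitz functions $v\cdot\nabla V$. By Pythagoras,

$$
\mathcal E_\mu(\hat S)\le\frac{e^a\beta^2}{k+1}+\|\hat S-\bar S\|^2 ,
$$

and the first term is at most $\varepsilon/2$.

Let $(\phi_l)$ be an orthonormal basis of $\mathcal P_k$, and put $\xi_{il}=\hat{\mathbb E}[\bar S_i\phi_l+\partial_i\phi_l]$. Integration by parts shows that $\mathbb E\xi_{il}=0$, and also that $\|\bar S\|^2\le\|\nabla V\|^2=\mathbb E\Delta V\le\beta d$. By Lemmas 5 and 8,

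$$
\mathbb E|\xi|^2\le\frac{2K}n\big(b_k^2\beta d+\beta k\big)\le\frac{2\beta(d+k)B_k^2}n\le\frac{\delta\varepsilon}{16}.
$$

The normal equations of (2) read $\hat{\mathbb E}[(\hat S_i-\bar S_i)\phi_l]=-\xi_{il}$. When (10) holds with $\eta=1/2$, they imply $\|\hat S-\bar S\|^2\le4|\xi|^2$. That event and the event $4|\xi|^2\le\varepsilon/2$ each fail with probability at most $\delta/2$. ∎

## D Lower bound (Theorem 3)

In this appendix, $\gamma$ is the standard Gaussian measure in the relevant dimension, and norms and inner products are taken in $L^2(\gamma)$. We construct measures whose potentials have Hessians between $\frac23I$ and $\frac43I$. Multiplying the data by $\sqrt{2/3}$ moves these bounds to $I$ and $2I$. This preserves relative errors in $C_\mu$ and multiplies score errors by $3/2$, so it suffices to work before rescaling.

### D.1 Construction

Let $q=\lfloor(d-1)/k^2\rfloor$ and $M=q^k$. If $d_0$ is large enough, then $q\ge\max(2k,\,d^{2/5},\,25800)$. In particular, $n\le\sqrt M$.

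For $\sigma\in\mathbb R^M$ and $z\in\mathbb R^{k\times q}$, define

$$
G_\sigma(z)=\frac1{\sqrt M}\sum_{\omega\in[q]^k}\sigma_\omega\prod_{j=1}^kz_{j,\omega_j},
\qquad
g_\sigma(z)=\mathbb E_{\zeta\sim\gamma}\sin G_\sigma\big(\rho z+\sqrt{1-\rho^2}\,\zeta\big),
$$

where $\rho^2=k/(k+1)$. The monomials in $G_\sigma$ are orthonormal Hermite polynomials of degree $k$. Hence

$$
\|G_\sigma\|^2=\frac{|\sigma|^2}M,\qquad\|\nabla G_\sigma\|^2=k\|G_\sigma\|^2,\qquad\langle g_\sigma,G_\sigma\rangle=\rho^k\langle\sin G_\sigma,G_\sigma\rangle,
$$

and $\rho^k\ge e^{-1/2}$. Negating the first row of $z$ negates $G_\sigma$ and $g_\sigma$, so both have mean zero.

Split $x\in\mathbb R^d$ into a scalar $t$, blocks $z^{(1)},\dots,z^{(k)}\in\mathbb R^{k\times q}$, and unused coordinates. Set

$$
h_\sigma=\frac1k\sum_{i=1}^kg_\sigma(z^{(i)}),\qquad
W_\sigma=h_\sigma\sin t,\qquad
d\mu_\sigma=\big(1+\tfrac18W_\sigma\big)\,d\gamma .
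$$

This is a probability measure. Under it, $t$ is standard Gaussian, and so is the vector of all the other coordinates.

Since $|\sin|\le1$ and $\rho/\sqrt{1-\rho^2}=\sqrt k$, Gaussian integration by parts gives

$$|g_\sigma|\le1,\qquad|\nabla g_\sigma|\le\sqrt k,\qquad\|\nabla^2g_\sigma\|_{\rm op}\le\sqrt2\,k .$$

The blocks are disjoint, so $|h_\sigma|\le1$, $|\nabla h_\sigma|\le1$ and $\|\nabla^2h_\sigma\|_{\rm op}\le\sqrt2$. It follows that $|W_\sigma|\le1$, $|\nabla W_\sigma|\le1$ and $\|\nabla^2W_\sigma\|_{\rm op}\le\sqrt2|\sin t|+|\cos t|\le2$. Therefore

$$
\big\|\nabla^2\log(1+W_\sigma/8)\big\|_{\rm op}\le\tfrac27+\tfrac1{49}<\tfrac13 ,
$$

which gives the required Hessian bounds for every $\sigma$.

### D.2 Separation

The Gaussian has $C_\gamma=1$. Let $\Delta_\sigma=\partial_t\log(1+W_\sigma/8)$ be the change in the first coordinate of the score.

**Lemma 10.** *If $\sigma\sim\mathcal N(0,I_M)$, then with probability at least $0.99$,*
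$$
C_{\mu_\sigma}\ge1+10^{-5}k^{-2},\qquad\|\Delta_\sigma\|^2\ge10^{-5}k^{-1}.
$$

*Proof.* Let $\psi(\sigma)=\langle\sin G_\sigma,G_\sigma\rangle$. For fixed $z$ with rows $z_j$, the variable $G_\sigma(z)$ is centered Gaussian with variance $v(z)=\prod_j(|z_j|^2/q)$. We have $\int v\,d\gamma=1$ and $\int v^2d\gamma=(1+2/q)^k\le e$. Jensen's inequality under $v\,d\gamma$ gives

$$
\mathbb E\psi=\int ve^{-v/2}\,d\gamma\ge e^{-e/2}>\tfrac14 .
$$

By Bessel's inequality,
$$|\nabla\psi|^2\le M^{-1}\|\sin G_\sigma+G_\sigma\cos G_\sigma\|^2\le4\|G_\sigma\|^2/M .$$
So $\operatorname{Var}\psi\le4/M$ by (F2). Also, $\|G_\sigma\|^2$ has mean $1$ and variance $2/M$. By Chebyshev's inequality, with probability at least $1-258/M\ge0.99$,

$$
\langle g_\sigma,G_\sigma\rangle\ge\frac1{8\sqrt e},\qquad\|G_\sigma\|^2\le2 .
$$

Fix such a $\sigma$, and put $\bar G=\frac1k\sum_iG_\sigma(z^{(i)})$. Then $\mathbb E_{\mu_\sigma}|\nabla\bar G|^2=\|G_\sigma\|^2\le2$. Since $\int t\sin t\,d\gamma=e^{-1/2}$,

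$$
\mathbb E_{\mu_\sigma}[t\bar G]=\frac{\langle g_\sigma,G_\sigma\rangle}{8\sqrt e\,k}\ge c_0:=\frac1{64ek}.
$$

The test function $t+\frac12c_0\bar G$ has mean zero under $\mu_\sigma$, and gives

$$
C_{\mu_\sigma}\ge\frac{1+c_0^2}{1+c_0^2/2}\ge1+\frac{c_0^2}3\ge1+10^{-5}k^{-2}.
$$

For the score, $\Delta_\sigma=h_\sigma\cos t/(8+W_\sigma)$. By Cauchy–Schwarz, $\|g_\sigma\|^2\ge1/(128e)$. Since $\int\cos^2t\,d\gamma\ge\frac12$,

$$
\|\Delta_\sigma\|^2\ge\frac{\|h_\sigma\|^2}{162}=\frac{\|g_\sigma\|^2}{162\,k}\ge10^{-5}k^{-1}.\qquad∎
$$

### D.3 Indistinguishability and final bound

**Lemma 11.** *The mixture $\bar\mu=\mathbb E_\sigma\mu_\sigma^{\otimes n}$ is within total variation distance $0.01$ of $\gamma^{\otimes n}$.*

*Proof.* We use the second-moment method for mixtures (Ingster and Suslina, 2003). Let $\sigma'$ be an independent copy of $\sigma$, and let $c_1=\int\sin^2t\,d\gamma/(64k)\le1/64$. Then

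$$
1+\chi^2(\bar\mu\,\|\,\gamma^{\otimes n})=\mathbb E\big(1+c_1\langle g_\sigma,g_{\sigma'}\rangle\big)^n\le\mathbb E\exp\big(nc_1\langle g_\sigma,g_{\sigma'}\rangle\big).
$$

The map $\sigma\mapsto g_\sigma\in L^2(\gamma)$ is odd and $M^{-1/2}$-Lipschitz, and $\|g_{\sigma'}\|\le1$. For fixed $\sigma'$, the inner product is therefore a mean-zero, $M^{-1/2}$-Lipschitz function of $\sigma$. By (F4) and $n^2\le M$, the last expectation is at most $e^{1/8192}$. Total variation is at most $\frac12\sqrt{\chi^2}<0.01$. ∎

*Proof of Theorem 3.* Call $\sigma$ good if it satisfies the conclusions of Lemma 10. For the two estimation problems, respectively, consider the events

$$
A=\{\tilde C\le1+10^{-6}k^{-2}\},\qquad A=\{\|\tilde S_1+t\|^2\le10^{-6}k^{-1}\}.
$$

Under $\gamma$, an estimate with the accuracy in the theorem lies in $A$. Under $\mu_\sigma$ with $\sigma$ good, such an estimate lies outside $A$. For $\tilde C$, this is because

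$$
(1-10^{-6}k^{-2})(1+10^{-5}k^{-2})>1+10^{-6}k^{-2}.
$$

For $\tilde S$, it follows from $\mu_\sigma\ge\frac78\gamma$, the triangle inequality, and $\sqrt{10}-\sqrt{8/7}>1$.

If the estimator failed with probability less than $0.4$ under each of these measures, we would have $\gamma^{\otimes n}(A)>0.6$ and $\bar\mu(A)\le0.41$. This contradicts Lemma 11. ∎
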